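# Private Stochastic Convex Optimization with Heavy-tailed Data: Tight Rates from Loss Values Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Differentially Private Stochastic Convex Optimization (DP-SCO) when each gradient coordinate has $(1+v)$-th moment at most $u$, with $v\in(0,1)$, and the learner can evaluate the loss but not its gradient. The learner has $n$ records, may make $Q\ge n$ evaluations in expectation, and may evaluate each record at most $k\ge2$ times. For $\epsilon\le1$ and $0\le\delta\le\epsilon^2/d$, we show that the minimax excess risk over $d$-dimensional domains of diameter $\Delta$ is, up to a factor depending only on $v$,

$$\Delta\sqrt d\,u^{\frac1{1+v}}\min\Big\{1,\Big(\frac{K+d/k}{n}\Big)^{\frac v{1+v}}+\sqrt{\frac dQ}\Big\},\qquad K=\frac{\min\{d,\sqrt{d\log(e/\delta)}\}}{\epsilon}.$$

We also determine the strongly convex rate. The upper bound removes the polynomial dimension gap, the extra logarithms and the smoothness assumption from the main theorem of Tao, Wu, Cheng and Wang. Moreover, once $n\ge d^{1/(1-v)}$, an average of one loss value per record attains the best rate available to any private algorithm.

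## 1 Introduction

Differential Privacy (DP) [Dwork *et al.*, 2006] limits the influence of any one record on the output of a learner. This is costly for heavy-tailed data, where rare records may carry much of the expected gradient. Most work on heavy-tailed DP-SCO assumes finite variance.

[Tao *et al.*, 2022] assumed only that each gradient coordinate has a bounded $(1+v)$-th moment. For smooth convex risks, their Theorem 6 gives excess risk

$$\widetilde O\Big(\frac{d^{\frac{1+4v}{2+2v}}}{(\epsilon n)^{\frac v{1+v}}}+\frac{d^{\frac{3+12v}{2+2v}}}{(\epsilon n)^{\frac{3v}{1+v}}}\Big).\tag{1}$$

The first term exceeds their stated lower bound by a factor $d^{v/(1+v)}$. Their algorithm also computes the gradient of every record in every iteration. If the loss is a black box, each of those gradients costs $d+1$ evaluations. This leads to the following question.

*What is the smallest error of DP-SCO under infinite variance, and how does it depend on the number of loss values that the learner may see?*

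Our contributions are as follows.

- We construct a private estimator for one dyadic level of a heavy-tailed gradient. It finds large coordinates by adaptive group tests and corrects for those that it misses.
- We use it in a one-pass algorithm for nonsmooth convex and strongly convex losses, under both pure and approximate DP. For $v<1$ it improves (1) to $O\big(d^{\frac{1+2v}{2+2v}}(\sqrt{\log(e/\delta)}/(\epsilon n))^{\frac v{1+v}}\big)$. It needs only $\max\{n,\,d(n/K)^{2v/(1+v)}\}$ loss values in expectation, whereas a single pass of gradients contains $nd$ numbers.
- We prove lower bounds that match for every total budget $Q\ge n$ and every per-record budget $k\ge2$.

The results also hold under a moment bound on the gradient norm. At the endpoint $v=1$, our upper and lower bounds differ by a factor $O(\log n)$, which is squared in the strongly convex case. The proofs are in the Appendix.

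## 2 Related Work

Heavy-tailed DP-SCO was introduced by [Wang *et al.*, 2020] and developed by [Kamath *et al.*, 2022; Lowy and Razaviyayn, 2023]. Under moment bounds on the Lipschitz constant of a sample, near-optimal rates are due to [Asi *et al.*, 2024] for concentrated DP and [Lowy, 2026] for pure DP. [Zhao *et al.*, 2024] treat directional moments. These results concern moments of order at least two and use gradients. A norm-based bound would also lose a factor $d^{\frac1{1+v}-\frac12}$ in our setting, because coordinate-wise moments give only $\mathbb E\|\nabla\ell\|_2^{1+v}\le du$.

The closest work on private optimization from loss values is [Gopi *et al.*, 2022]. For uniformly Lipschitz losses, they attain the optimal risk with $\widetilde O(\min\{\epsilon^2n^2,nd\})$ expected evaluations and prove a nearly matching lower bound. Without privacy, the finite-variance rate $\sqrt{d/Q}$ is due to [Duchi *et al.*, 2015]. Under infinite variance, [Kornilov *et al.*, 2023] reach relative accuracy $\tau$ with $\widetilde O((\sqrt d/\tau)^{(1+v)/v})$ evaluations, two per record. Remarks 1–4 describe the earlier techniques that we use.

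## 3 Preliminaries

Throughout, $v\in(0,1]$, $p=1+v$, $0<\epsilon\le1$ and $0\le\delta<1$. Unmarked norms are Euclidean. The letters $c,C$ denote positive absolute constants, and $c_v,C_v$ depend only on $v$.

**Definition 1** (Differential Privacy)**.** Two laws $P,P'$ are $(\epsilon,\delta)$-close if $P(\mathcal E)\le e^\epsilon P'(\mathcal E)+\delta$ and $P'(\mathcal E)\le e^\epsilon P(\mathcal E)+\delta$ for all events $\mathcal E$. An algorithm is $(\epsilon,\delta)$-DP if replacing one record of any dataset gives $(\epsilon,\delta)$-close output laws.

**Lemma 1** (Composition [Dwork *et al.*, 2010])**.** Suppose $P_j,P_j'$ are $(\epsilon_0,0)$-close for each $j\in[d]$, where $\epsilon_0\le1$. Then their products are $(d\epsilon_0,0)$-close. They are also $\big(2d\epsilon_0^2+\epsilon_0\sqrt{2d\log(1/\delta')},\delta'\big)$-close for every $\delta'\in(0,1)$.

**Definition 2** (DP-SCO from loss values)**.** Given i.i.d. records $x_1,\dots,x_n\sim\mathcal D$, the goal is to privately minimize $L_{\mathcal D}(w)=\mathbb E\,\ell(w,x)$ over $\mathcal W\subset\mathbb R^d$. The error is

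$$err_{\mathcal D}(w^{\rm priv})=\mathbb E L_{\mathcal D}(w^{\rm priv})-\inf_{w\in\mathcal W}L_{\mathcal D}(w).$$

A *$(Q,k)$-algorithm* sees the data only through exact values $\ell(w,x_s)$ at adaptively chosen $w\in\mathcal W$ and $s\in[n]$. It never evaluates a record more than $k$ times. On every instance in the class considered, it makes at most $Q$ evaluations in expectation. Either budget may be infinite.

As usual in the central model, only the output is released. The number of evaluations may depend on the data.

**Assumption 1.**

1. $\mathcal W$ is compact and convex, has diameter $\Delta$, and contains a known ball with center $w_c$ and radius $r_c>0$.
2. Each $\ell(\cdot,x)$ is convex, and $L_{\mathcal D}$ is finite. At interior points, $\nabla\ell(w,x)$ denotes a measurable choice of subgradient.
3. With $G=\sqrt d\,u^{1/p}$, one of the following holds at all interior points $w$:
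   - **(C)** $\mathbb E|\nabla_j\ell(w,x)|^p\le u$ for every $j\in[d]$;
   - **(N)** $\mathbb E\|\nabla\ell(w,x)\|^p\le G^p$.

The learner knows $u$, $v$ and which condition holds. Condition (C) is the one in [Tao *et al.*, 2022]. None of our bounds depends on $r_c$. We write

$$K=\frac{\min\{d,\sqrt{d\log(e/\delta)}\}}{\epsilon},\qquad \Phi=\min\Big\{1,\Big(\frac{K+d/k}{n}\Big)^{v/p}+\sqrt{\frac dQ}\Big\}.$$

Thus $K=d/\epsilon$ when $\delta=0$. When privacy is not required, we set $K=1$.

## 4 Private Mean Estimation for Heavy-tailed Gradients from Loss Values

In the algorithms and their analysis we divide the loss by $u^{1/p}$, so that $u=1$ and $G=\sqrt d$. Fix an integer $H\ge0$. The target relative accuracy is $A=2^{-Hv}$. Put

$$\kappa=\frac{A^2}2,\qquad \mathcal W'=(1-\kappa)\mathcal W+\kappa w_c,\qquad r=\frac{\kappa r_c}3,\qquad h=\frac{Ar}{300(H+1)^3d^{5/2}}.$$

Every point within distance $2r$ of $\mathcal W'$ is interior to $\mathcal W$, and $h\sqrt d\le r$.

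Fix $w\in\mathcal W'$ and an orthonormal basis, to which all coordinates in this section refer. Let $U$ be uniform in the unit ball and independent of $x\sim\mathcal D$. Define

$$X=\nabla\ell(w+rU,x),\qquad \sigma_j=\mathbb E|X_j|^p,\qquad M=\frac1d\sum_{j=1}^d(1+\sigma_j)^2.$$

We estimate $\mathbb EX$ one level at a time. Let $\mathrm{clip}_t$ be the projection onto $[-t,t]$, and set

$$\psi_0=\mathrm{clip}_1,\quad\lambda_0=1,\qquad \psi_i=\mathrm{clip}_{2^i}-\mathrm{clip}_{2^{i-1}},\quad\lambda_i=2^{i-1}\quad(i\ge1).$$

Each $\psi_i$ is 1-Lipschitz and bounded in absolute value by $\lambda_i$, and $\sum_{i\le H}\psi_i=\mathrm{clip}_{2^H}$. For $i\ge1$, $\psi_i$ vanishes on $[-\lambda_i,\lambda_i]$.

At a high level, most coordinates therefore contribute nothing. Algorithm 1 tests a group of coordinates with one random finite difference, and splits the group only if the answer is large. Cancellation can hide a large coordinate. However, once that coordinate is measured, its conditional chance of passing each test can be computed and divided out. For this purpose let

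$$\theta_i=\frac{\lambda_i}{8(i+1)},\qquad \phi_i(y)=\min\{1,(|y|/\theta_i-1)_+\},$$

$$\pi_i(t,s)=\max\Big\{1-\frac1{4(i+1)},\ \frac12\int_{-1}^1\phi_i(s+at)\,da\Big\}.$$

> **Algorithm 1** $\mathrm{Probe}_i(x,w,S)$, for $S\subseteq[d]$
>
> 1. If $S=\emptyset$, return $0$. Otherwise draw $U$, put $\tilde w=w+rU$, and evaluate $\ell(\tilde w,x)$.
> 2. Cut $S$ into $\lceil|S|/4^i\rceil$ groups of size at most $4^i$. Halve each group recursively, as evenly as possible, to obtain binary trees with singleton leaves. Let $\mathcal P_j$ be the set of internal nodes containing $j$, so $|\mathcal P_j|\le2i$.
> 3. For a leaf $B=\{j\}$, let $a_B$ be the $j$-th basis vector. For each internal node $B$, independently draw $a_B$ uniformly from $[-1,1]^B$, with zeros outside $B$.
> 4. Visit every root. Visiting $B$ means computing $y_B=(\ell(\tilde w+ha_B,x)-\ell(\tilde w,x))/h$. If a visited internal node has $|y_B|>\theta_i$, visit its two children.
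> 5. Return $z\in\mathbb R^d$, where $z_j=0$ unless the leaf $\{j\}$ was visited. In that case, writing $y_j=y_{\{j\}}$,
>
> $$z_j=\psi_i(y_j)\prod_{B\in\mathcal P_j}\frac{\phi_i(y_B)}{\pi_i(y_j,\ y_B-a_{B,j}y_j)}.\tag{2}$$

**Theorem 1.** Let $0\le i\le H$. On every record, Algorithm 1 makes at most $2|S|$ evaluations and returns $z$ with $|z_j|\le2\lambda_i\mathbf 1_{j\in S}$. Under Assumption 1, for $x\sim\mathcal D$ and $j\in S$,

$$|\mathbb Ez_j-\mathbb E\psi_i(X_j)|\le\frac A{H+1},\qquad \mathbb E|z_j|\le3(1+\sigma_j)\lambda_i^{-v}.$$

The expected number of evaluations is at most $2+2^{10}(i+1)^3\lambda_i^{-p}\sum_{j\in S}(1+\sigma_j)$.

**Remark 1.** Dyadic level sets and adaptive searches for large coordinates are standard in sketching [Indyk and Woodruff, 2005; Indyk *et al.*, 2011]. Sparse recovery has been applied to approximately sparse gradients [Cai *et al.*, 2022; Qiu and Tong, 2024]. Our gradients may be dense, and the sparsity of each level comes from the moment bound. The weights in (2) are a conditional form of those of [Horvitz and Thompson, 1952]. They remove the need to recover coordinates with high probability, which would cost logarithmic factors.

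For privacy, each record is probed on a secret random set of coordinates. Put

$$m=\lfloor k/2\rfloor,\qquad\gamma=\min\Big\{\frac1{10K},\frac m{2d}\Big\},\qquad \gamma'=\gamma\,\mathbb P\big(\mathrm{Bin}(d-1,\gamma)<m\big),\qquad b_i=\Big\lceil\frac{\lambda_i^p}\gamma\Big\rceil.$$

Markov's inequality gives $\gamma/2\le\gamma'\le\gamma$. Also $1/\gamma\le10(K+d/k)$.

> **Algorithm 2** $\mathrm{Level}_i(w)$, on a batch of $b_i$ records
>
> 1. For each record $x$, draw a fresh set $S$ containing each coordinate independently with probability $\gamma$. Set $z(x)=\mathrm{Probe}_i(x,w,S)$ if $|S|\le m$, and $z(x)=0$ otherwise.
> 2. Draw $\zeta,\zeta'\in\mathbb R^d$ with independent Laplace entries of scale 2.
> 3. Return $Y=\big(\sum_xz(x)+2\lambda_i(\zeta-\zeta')\big)/(\gamma'b_i)$.

**Theorem 2.** Algorithm 2 is $(\epsilon,\delta)$-DP and evaluates each record at most $k$ times. Under Assumption 1, on an i.i.d. batch,

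$$|\mathbb EY_j-\mathbb E\psi_i(X_j)|\le\frac A{H+1}\quad(j\in[d]),\qquad \mathbb E\|Y\|^2\le CdM\lambda_i^{-2v}.$$

The expected number of evaluations is at most $2b_i+2^{11}(i+1)^3dM$.

**Remark 2.** Privacy amplification by sampling coordinates appears in [Chen *et al.*, 2023; Xiao *et al.*, 2023]. Here $z_j$ depends on the whole set $S$, so the coordinates are not independent mechanisms. We reduce to the independent case by adapting to Laplace noise the monotonicity argument that [Choquette-Choo *et al.*, 2024] gave for Gaussian mixtures.

## 5 DP-SCO with Heavy-Tailed Data from Loss Values

Our optimizer is projected stochastic gradient descent in which each level is called at its own frequency. For $0\le i\le H$, define

$$\omega_i=\min\{(i+1)^2,(H-i+1)^2,H+1\},\qquad T_i=\frac{\omega_i}{\lambda_i^{2v}A^2},\qquad T=\Big\lceil\sum_{i=0}^HT_i\Big\rceil,\qquad\rho_i=\frac{T_i}T.$$

Level $i$ will be called about $T_i$ times. We choose the largest $H\ge0$ for which

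$$8\sum_{i=0}^HT_ib_i\le n\qquad\text{and}\qquad2^{16}d\sum_{i=0}^HT_i(i+1)^3\le Q.\tag{3}$$

The first sum counts records and, when $v<1$, is dominated by the highest levels. The second counts additional evaluations and is dominated by the lowest levels. This is why the two costs add in $\Phi$.

> **Algorithm 3** DP-SCO from loss values
>
> 1. If no $H\ge0$ satisfies (3), return $w_c$. Otherwise set $w_1=w_c$.
> 2. Draw independent $\xi_{t,i}\sim\mathrm{Bernoulli}(\rho_i)$ for $t\in[T]$ and $0\le i\le H$. Redraw the whole schedule until $\sum_{t,i}\xi_{t,i}b_i\le n$.
> 3. For $t=1,\dots,T$:
>    - Use the standard basis under (C), and a fresh uniformly random orthonormal basis under (N).
>    - For each $i$ with $\xi_{t,i}=1$, compute $Y_{t,i}=\mathrm{Level}_i(w_t)$ on the next $b_i$ unused records.
>    - Set $\hat g_t=\sum_{i:\xi_{t,i}=1}Y_{t,i}/\rho_i$ and $w_{t+1}=\mathrm{Proj}_{\mathcal W'}(w_t-\eta_t\hat g_t)$.
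> 4. In the convex case, use $\eta_t=\Delta/(\sqrt dAT)$ and return $\frac1T\sum_{t\le T}w_t$. In the $\alpha$-strongly convex case, use $\eta_t=\frac4{\alpha(t+1)}$ and return $\frac2{T(T+1)}\sum_{t\le T}t\,w_t$.

**Theorem 3.** Let $Q\ge n$ and $k\ge2$. Algorithm 3 is $(\epsilon,\delta)$-DP. Under Assumption 1 it is a $(Q,k)$-algorithm.

**Theorem 4** (General Convex Case)**.** Suppose Assumption 1 holds, $Q\ge n$ and $k\ge2$. If $v<1$, the output of Algorithm 3 satisfies

$$err_{\mathcal D}(w^{\rm priv})\le C_v\,G\Delta\,\Phi.$$

If $v=1$, the bound holds with $C_v$ replaced by $C\log(2n)$.

**Theorem 5** (Strongly Convex Case)**.** Suppose in addition that $L_{\mathcal D}-\frac\alpha2\|\cdot\|^2$ is convex, where $\alpha>0$. If $v<1$, then

$$err_{\mathcal D}(w^{\rm priv})\le C_v\,\frac{G^2}\alpha\,\Phi^2.$$

If $v=1$, the bound holds with $C_v$ replaced by $C\log^2(2n)$.

**Remark 3.** With $Q=k=\infty$, Theorem 4 improves the first term of (1) by $d^{v/(1+v)}$ and removes the second. Theorem 5 has the same exponents as [Tao *et al.*, 2022, Theorem 7], without its dependence on smoothness and diameter. Neither theorem needs a vanishing gradient at the minimizer.

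Suppose that gradients are available and the moment bound holds on all of $\mathcal W$, as in that paper. Then one can take $r=0$, $\mathcal W'=\mathcal W$, any $w_c\in\mathcal W$, and $y_B=\langle\nabla\ell(w,x),a_B\rangle$. The smoothing and finite-difference errors in our proofs vanish. This version needs no interior ball and uses at most one gradient per record.

Randomized telescoping sums such as $\hat g_t$ come from multilevel Monte Carlo [Rhee and Glynn, 2015]. They were used to reduce bias in private optimization by [Ghazi *et al.*, 2024].

We next show that every term of $\Phi$ is necessary. In the following two theorems, $v\in(0,1]$ and $0\le\delta\le\epsilon^2/d$.

**Theorem 6** (Lower Bound for Strongly Convex Loss)**.** For all $u,\alpha>0$, there are a cube $\mathcal W$ and an $\alpha$-strongly convex quadratic loss with the following property. Every $(\epsilon,\delta)$-DP $(Q,k)$-algorithm has

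$$err_{\mathcal D}(w^{\rm priv})\ge c\,\frac{G^2}\alpha\,\Phi^2$$

on some $\mathcal D$ that satisfies both (C) and (N).

**Theorem 7** (Lower Bound for Convex Loss)**.** For all $u,\Delta>0$, there are a cube $\mathcal W$ of diameter $\Delta$ and a convex quadratic loss with the following property. Every $(\epsilon,\delta)$-DP $(Q,k)$-algorithm has

$$err_{\mathcal D}(w^{\rm priv})\ge c\,G\Delta\,\Phi$$

on some $\mathcal D$ that satisfies both (C) and (N).

With $Q=k=\infty$, both bounds apply even to private algorithms that see the records themselves.

**Remark 4.** The privacy terms in these bounds are stated in [Tao *et al.*, 2022, Theorems 8 and 9]. For $\delta>0$, that argument uses a Fano inequality for concentrated DP, which does not cover all $(\epsilon,\delta)$-DP algorithms. We therefore give a direct proof. It combines the rare-event mixtures of [Barber and Duchi, 2014], fingerprinting [Bun *et al.*, 2014; Dwork *et al.*, 2015], and the group-privacy idea of [Steinke and Ullman, 2016]. For the query terms we use Assouad's method, following [Duchi *et al.*, 2015].

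**Corollary 1.** Let $v<1$ and $\delta\le\epsilon^2/d$. The minimax error among all $(\epsilon,\delta)$-DP algorithms is $\Theta_v\big(G\Delta\min\{1,(K/n)^{v/p}\}\big)$. It is attained with

$$Q=\max\{n,\ d(n/K)^{2v/p}\}$$

expected evaluations. In particular, $Q=n$ suffices if $\delta=0$ or $n\ge d^{1/(1-v)}$.

These evaluations must in general be spread unevenly. When $n/K$ is large, Theorem 7 shows that the optimal rate requires $k=\Omega_v(d/K)$. For $\delta>0$ we have $d/K\ge\epsilon\sqrt{d/\log(e/\delta)}$. So when $\epsilon^2d\gg\log(e/\delta)$, no method with a constant cap on evaluations per record is optimal, even if one evaluation per record suffices on average.

**Corollary 2.** Let $v<1$ and $0<\tau\le c$. Without privacy and with no limit on $n$ or $k$, the expected number of evaluations needed for error $\tau G\Delta$ is $\Theta_v\big(d\tau^{-2}+\tau^{-(1+v)/v}\big)$.

The heavy-tail term here is free of the dimension. Compared with the two-point bound of [Kornilov *et al.*, 2023], the gain relies on the freedom to evaluate some records many times.

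## A Some Useful Results

Write $L=L_{\mathcal D}$ and $g(w)=\mathbb E\nabla\ell(w,x)$. At interior points, $g(w)$ is a subgradient of $L$. Under either (C) or (N), Jensen's inequality gives $\|g(w)\|\le G$. We take $\alpha=0$ in the general convex case.

**Lemma 2** (Smoothing)**.** On $\mathcal W'$, let $F(w)=\mathbb EL(w+rU)$ and write $\nabla F(w)=\mathbb Eg(w+rU)=\mathbb EX$. Then

$$F(w')\ge F(w)+\langle\nabla F(w),w'-w\rangle+\tfrac\alpha2\|w'-w\|^2.$$

For $\hat w\in\mathcal W'$, $w\in\mathcal W$ and $w^\circ=(1-\kappa)w+\kappa w_c$,

$$L(\hat w)-L(w)\le F(\hat w)-F(w^\circ)+A^2G\Delta.$$

Moreover, $\alpha\Delta\le2G$.

*Proof.* For the first claim, average the corresponding inequality for $L$ over $U$.

For the second, Jensen's inequality gives $L(\hat w)\le F(\hat w)$. The subgradient inequality at $w^\circ+rU$ gives $F(w^\circ)\le L(w^\circ)+Gr$. Convexity and the subgradient inequality at $w_c$ give $L(w^\circ)\le L(w)+\kappa G\Delta$. Now use $r\le\kappa\Delta$ and $2\kappa=A^2$.

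Finally, interior points satisfy $\alpha\|w-w'\|^2\le\langle g(w)-g(w'),w-w'\rangle\le2G\|w-w'\|$. □

**Lemma 3** (Finite Differences)**.** Let $\tilde w=w+rU$ with $w\in\mathcal W'$. For every fixed $a$ with $\|a\|\le\sqrt d$,

$$\mathbb E\Big|\frac{\ell(\tilde w+ha,x)-\ell(\tilde w,x)}h-\langle X,a\rangle\Big|\le\nu:=\frac A{150(H+1)^3}.$$

*Proof.* By convexity, the expression inside the absolute value lies between $0$ and $\langle\nabla\ell(\tilde w+ha,x)-\nabla\ell(\tilde w,x),a\rangle$. Its mean is therefore at most $\mathbb E\langle g(\tilde w+ha),a\rangle-\mathbb E\langle g(\tilde w),a\rangle$.

The points $\tilde w$ and $\tilde w+ha$ are uniform on two balls of radius $r$ whose intersection contains a ball of radius $r-h\|a\|$. Their total variation distance is at most $1-(1-h\|a\|/r)^d\le d^{3/2}h/r$. Since $|\langle g,a\rangle|\le d$, the difference of the means is at most $2d^{5/2}h/r=\nu$. □

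**Lemma 4** (Choice of Basis)**.** Under (C), the standard basis gives $M\le4$. Under (N), a uniformly random orthonormal basis gives $\mathbb EM\le8$.

*Proof.* Under (C), $\sigma_j\le1$. Under (N), each basis vector $o$ is uniform on the sphere and independent of $X$, so $\mathbb E_o\langle o,X\rangle^4\le3\|X\|^4/d^2$. Minkowski's integral inequality and $2p\le4$ give

$$(\mathbb E_o\sigma_j^2)^{1/2}\le\mathbb E_X\big(\mathbb E_o|\langle o,X\rangle|^{2p}\big)^{1/2}\le3^{p/4}d^{-p/2}\,\mathbb E\|X\|^p\le\sqrt3.$$

Now use $(1+\sigma_j)^2\le2+2\sigma_j^2$. □

**Lemma 5** (Dominated Shifts)**.** Let $Z,\bar Z$ be random vectors with $0\le Z\le\bar Z$ coordinate-wise. Let $N$ be independent of them, with independent Laplace entries of scale 2. If $\bar Z+N$ and $N$ are $(\epsilon',\delta')$-close, then so are $Z+N$ and $N$.

*Proof.* The likelihood ratio of $Z+N$ to $N$ is

$$f(y)=\mathbb E\exp\Big(\tfrac12\sum_j(|y_j|-|y_j-Z_j|)\Big).$$

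It is nondecreasing in each coordinate because $Z\ge0$.

The quantity $\mathbb P(Z+N\in\mathcal E)-e^{\epsilon'}\mathbb P(N\in\mathcal E)$ is maximized by $\mathcal E=\{f>e^{\epsilon'}\}$. This set is closed upward, so $\mathbb P(Z+N\in\mathcal E)\le\mathbb P(\bar Z+N\in\mathcal E)$. Hence the maximum is at most $\delta'$.

Likewise, $\mathbb P(N\in\mathcal E)-e^{\epsilon'}\mathbb P(Z+N\in\mathcal E)$ is maximized by $\mathcal E=\{f<e^{-\epsilon'}\}$. This set is closed downward, so $\mathbb P(Z+N\in\mathcal E)\ge\mathbb P(\bar Z+N\in\mathcal E)$. This maximum is also at most $\delta'$. □

The last lemma is a form of group privacy for i.i.d. samples; compare [Karwa and Vadhan, 2018].

**Lemma 6** (Moving an Atom)**.** Let $\mathcal D'$ be obtained from $\mathcal D$ by moving mass $t$ from a point $y$ to a point $y'$. Let $P,P'$ be the output laws of an $(\epsilon,\delta)$-DP algorithm on $n$ samples from $\mathcal D,\mathcal D'$. For every event $\mathcal E$,

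$$P(\mathcal E)\le e^{2\epsilon nt}\big(P'(\mathcal E)+nt\delta\big)\qquad\text{and}\qquad P(\mathcal E)\le P'(\mathcal E)+nt(2\epsilon+\delta).$$

*Proof.* Change the law of one sample at a time. Let $f(x)$ be the probability of $\mathcal E$ when that sample equals $x$, averaged over the other samples. Privacy gives $f(y)\le e^\epsilon\inf f+\delta$. Since $e^\epsilon-1\le2\epsilon$,

$$\mathbb E_{\mathcal D}f-\mathbb E_{\mathcal D'}f=t\big(f(y)-f(y')\big)\le t\big(2\epsilon\,\mathbb E_{\mathcal D'}f+\delta\big).$$

Iterating $n$ times gives the first claim. Using $f\le1$ in each step gives the second. □

## B Omitted Proofs in Section 4

We drop the subscript $i$ from $\lambda,\theta,\psi,\phi,\pi$ and $b$.

**Proof of Theorem 1.** The forest has at most $2|S|-1$ nodes when $S\ne\emptyset$, and one more evaluation is made at $\tilde w$. The product of the denominators in (2) is at least $1-\frac{2i}{4(i+1)}\ge\frac12$, so $|z_j|\le2\lambda$.

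For the analysis, define $y_B$ at every node, visited or not. Formula (2) then holds for every $j\in S$, since an unvisited leaf has an ancestor with $\phi(y_B)=0$. Let $z_j^\circ$ be the value of (2) when each $y_B$, including $y_j$, is replaced by $y_B^\circ=\langle X,a_B\rangle$.

*Unbiasedness.* We claim that $\mathbb E[z_j^\circ\mid X]=\psi(X_j)$. If $i=0$, the product in (2) is empty. If $i\ge1$ and $|X_j|\le\lambda$, both sides vanish. Otherwise, for any $s$ and for $a$ uniform on $[-1,1]$,

$$\mathbb E\,\phi(s+aX_j)\ge\mathbb P(|s+aX_j|\ge2\theta)\ge1-\frac{2\theta}\lambda=1-\frac1{4(i+1)}.$$

Thus $\pi(X_j,s)=\mathbb E\,\phi(s+aX_j)$. Condition on $X$ and on all entries of the directions except $(a_{B,j})_{B\in\mathcal P_j}$. This fixes each residual $y_B^\circ-a_{B,j}X_j$. The factors of the product in (2) are then independent with mean one, which proves the claim.

*Finite differences.* The function $\phi$ is $1/\theta$-Lipschitz. The function $\pi$ is at least $3/4$, is $1/(2\theta)$-Lipschitz in $t$, and is $1/\theta$-Lipschitz in $s$. Hence (2) is Lipschitz in each $y_B$, $B\in\mathcal P_j$, with constant

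$$2\lambda\Big(\frac1\theta+\frac4{3\theta}\Big)\le38(i+1).$$

It is Lipschitz in $y_j$ with constant

$$2+2i\cdot2\lambda\cdot\frac43\cdot\frac3{2\theta}=2+64i(i+1).$$

These constants sum to at most $140(i+1)^2$. By Lemma 3,

$$\mathbb E|z_j-z_j^\circ|\le140(i+1)^2\nu\le\frac A{H+1},$$

which proves the bias bound.

We have $\mathbb E|\psi(X_j)|\le(1+\sigma_j)\lambda^{-v}$, trivially for $i=0$ and by Markov's inequality for $i\ge1$. Together with $|z_j^\circ|\le2|\psi(X_j)|$ and $A\le\lambda^{-v}$, this proves the bound on $\mathbb E|z_j|$.

*Evaluations.* For an internal node $B$, the inequality $p\le2$ gives

$$\mathbb E\big[|y_B^\circ|^p\mid X\big]\le\Big(\sum_{j\in B}X_j^2\Big)^{p/2}\le\sum_{j\in B}|X_j|^p.$$

Apply Markov's inequality to $|y_B^\circ|^p$ and to $|y_B-y_B^\circ|$. Since $2\nu/\theta\le A/\lambda\le\lambda^{-p}$,

$$\mathbb P(|y_B|>\theta)\le\Big(\frac2\theta\Big)^p\sum_{j\in B}\sigma_j+\frac{2\nu}\theta\le256(i+1)^2\lambda^{-p}\sum_{j\in B}(1+\sigma_j).$$

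The base point and the roots cost at most $2+|S|4^{-i}\le2+|S|\lambda^{-p}$ evaluations. Each internal node with $|y_B|>\theta$ causes at most two more. Each coordinate lies in at most $2i$ internal nodes, so summing over $B$ completes the proof. □

**Proof of Theorem 2.** Each record is evaluated at most $2m\le k$ times.

*Privacy.* For a record $x$ with sampled set $S$, split $z(x)$ into its positive and negative parts. Define vectors in $\mathbb R^{2d}$ by

$$Z(x)=\frac{(z(x)_+,z(x)_-)}{2\lambda},\qquad\bar Z=(\mathbf 1_S,\mathbf 1_S),\qquad N=(\zeta,\zeta').$$

Then $0\le Z(x)\le\bar Z$, including when $|S|>m$. The output is a function of $\sum_xZ(x)+N$.

The laws of $\bar Z+N$ and $N$ are products over the $d$ pairs of coordinates. Shifting one pair by $(1,1)$ changes its density by a factor in $[e^{-1},e]$. The likelihood ratio of each pair therefore lies in

$$[1-\gamma,\ 1+(e-1)\gamma]\subset[e^{-2\gamma},e^{2\gamma}].$$

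Apply Lemma 1 with $\epsilon_0=2\gamma\le1/(5K)$. If $K=d/\epsilon$, then $d\epsilon_0\le\epsilon/5$. Otherwise, with $\delta'=\delta/e$,

$$2d\epsilon_0^2+\epsilon_0\sqrt{2d\log(e/\delta)}\le\Big(\frac2{25}+\frac{\sqrt2}5\Big)\epsilon\le\frac\epsilon2.$$

In both cases $\bar Z+N$ and $N$ are $(\epsilon/2,\delta/e)$-close. By Lemma 5, so are $Z(x)+N$ and $N$, for every $x$.

Comparing through $N$, the laws for any two records are $(\epsilon,(1+e^{\epsilon/2})\delta/e)$-close, and $1+e^{1/2}<e$. Adding the independent contributions of the unchanged records is post-processing.

*Accuracy.* The event that $j\in S$ and $|S|\le m$ has probability $\gamma'$, and $z_j=0$ outside it. So $\mathbb EY_j$ is the mean of $z_j$ conditioned on this event. Theorem 1 gives the bias bound and $|\mathbb EY_j|\le3(1+\sigma_j)\lambda^{-v}$. Using $z_j^2\le2\lambda|z_j|$ and $\gamma'b\ge\lambda^p/2$,

$$\mathrm{Var}(Y_j)\le\frac{6\gamma'b(1+\sigma_j)\lambda^{1-v}+64\lambda^2}{(\gamma'b)^2}\le\big(12(1+\sigma_j)+256\big)\lambda^{-2v}.$$

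Summing over $j$ bounds $\mathbb E\|Y\|^2$.

Finally, $\mathbb E\sum_{j\in S}(1+\sigma_j)\le\gamma dM$ and $\gamma b\le2\lambda^p$. The evaluation bound now follows from Theorem 1. □

## C Omitted Proofs in Section 5

### C.1 Proofs of Upper Bounds

Define the *unrestricted run* to be Algorithm 3 with an infinite supply of i.i.d. records and no redrawing of the schedule. By (3), it uses $\sum_iT_ib_i\le n/8$ records in expectation. Its schedule therefore fits into $n$ records with probability at least $7/8$. Algorithm 3 has the law of this run conditioned on that event. Thus the mean of any nonnegative quantity, such as the excess risk or the number of evaluations, is at most $8/7$ times its mean in the unrestricted run.

**Proof of Theorem 3.** Fix the schedule and the bases, which are independent of the data. A changed record enters at most one call of Algorithm 2. The earlier outputs have the same law on both datasets. Given those outputs, the call is $(\epsilon,\delta)$-DP. Everything after it is post-processing that uses unchanged records. This proves privacy, and the per-record cap follows from Theorem 2.

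By Theorem 2, Lemma 4 and (3), the expected number of evaluations in the unrestricted run is at most

$$\sum_iT_i\big(2b_i+2^{14}(i+1)^3d\big)\le\frac n4+\frac Q4\le\frac Q2.$$

After conditioning it is at most $Q$. □

**Lemma 7.** If $v<1$, the chosen $H$ satisfies $A\le C_v\Phi$. If no $H$ satisfies (3), then $1\le C_v\Phi$. For $v=1$, both statements hold with $C\log(2n)$ in place of $C_v$.

*Proof.* For any $H$, the bounds $b_i\le2\lambda_i^p/\gamma$ and $\lambda_i\le2^i$ give

$$\sum_iT_ib_i\le\frac{2\cdot2^{Hp}}\gamma\sum_{i=0}^H\omega_i2^{-(H-i)(1-v)}.$$

For $v<1$ the last sum is at most $C_v$, because $\omega_i\le(H-i+1)^2$. For $v=1$ it is at most $(H+1)^2$. Also, $\omega_i\le(i+1)^2$ gives

$$\sum_iT_i(i+1)^3\le2^{2Hv}\sum_{i\ge0}(i+1)^5\lambda_i^{-2v}\le C_v2^{2Hv}.$$

Any feasible $H$ has $2^{2Hv}=T_0\le n$, so a largest one exists. Put $H=-1$ if none is feasible. In either case $H+1$ violates one of the conditions in (3). For $v<1$ this yields

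$$2^{-(H+1)v}\le C_v\big((\gamma n)^{-v/p}+\sqrt{d/Q}\big).$$

For $v=1$, the first term acquires a factor $H+2\le C\log(2n)$. The left side is also at most 1, and $1/\gamma\le10(K+d/k)$. The claims follow. □

**Lemma 8.** In the unrestricted run, let $\bar g_t$ be the mean of $\hat g_t$ given the earlier steps and the basis of step $t$. Then

$$\mathbb E\|\bar g_t-\nabla F(w_t)\|^2\le8dA^2,\qquad\mathbb E\|\hat g_t\|^2\le CdTA^2.$$

*Proof.* Work under this conditioning. By Theorem 2 and telescoping, $\bar g_{t,j}$ is within $A$ of $\mathbb E\,\mathrm{clip}_{2^H}(X_j)$. Clipping changes the mean by at most $\mathbb E|X_j|\mathbf 1_{|X_j|>2^H}\le\sigma_jA$. Hence $\|\bar g_t-\nabla F(w_t)\|^2\le dMA^2$.

The contributions of different levels are independent, so

$$\mathbb E\|\hat g_t\|^2\le\|\bar g_t\|^2+\sum_i\frac{CdM\lambda_i^{-2v}}{\rho_i}\le2d+2dMA^2+CdMTA^2\sum_i\frac1{\omega_i}.$$

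Here $\sum_i1/\omega_i\le1+2\sum_{s\ge1}s^{-2}<5$ and $TA^2\ge T_0A^2=1$. Average over the basis using Lemma 4. □

**Proof of Theorem 4.** If no $H$ is feasible, the error of $w_c$ is at most $G\Delta$, and Lemma 7 applies.

Otherwise consider the unrestricted run. Fix $w\in\mathcal W$, define $w^\circ$ as in Lemma 2, and put $D_t=\mathbb E\|w_t-w^\circ\|^2$. Since projection is nonexpansive,

$$\mathbb E\langle\bar g_t,w_t-w^\circ\rangle\le\frac{D_t-D_{t+1}}{2\eta_t}+\frac{\eta_t}2\mathbb E\|\hat g_t\|^2.$$

Lemmas 2 and 8 and the Cauchy–Schwarz inequality now give

$$\mathbb EF(w_t)-F(w^\circ)\le\frac{D_t-D_{t+1}}{2\eta_t}+C\eta_tdTA^2+A\sqrt{8dD_t}-\frac\alpha2D_t.\tag{4}$$

Take $\alpha=0$ and $\eta_t=\Delta/(\sqrt dAT)$. Average over $t$, using $D_t\le\Delta^2$ and the convexity of $F$. The result is

$$\mathbb EF(w^{\rm priv})-F(w^\circ)\le C\Delta\sqrt d\,A.$$

Since $w$ was arbitrary, Lemma 2 bounds the excess risk by $CG\Delta A$. Conditioning costs a factor $8/7$, and Lemma 7 finishes the proof. □

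**Proof of Theorem 5.** If no $H$ is feasible, strong convexity bounds the error of $w_c$ by $G^2/(2\alpha)$, and Lemma 7 applies.

Otherwise we use the weighted averaging of [Lacoste-Julien *et al.*, 2012]. Substitute $A\sqrt{8dD_t}\le8dA^2/\alpha+\alpha D_t/4$ and $\eta_t=4/(\alpha(t+1))$ into (4), and multiply by $t$:

$$t\big(\mathbb EF(w_t)-F(w^\circ)\big)\le\frac\alpha8\big(t(t-1)D_t-t(t+1)D_{t+1}\big)+\frac{CdTA^2}\alpha.$$

The first term on the right telescopes to a nonpositive number. Summing and dividing by $T(T+1)/2$ gives $\mathbb EF(w^{\rm priv})-F(w^\circ)\le CG^2A^2/\alpha$.

The additional error in Lemma 2 is $A^2G\Delta\le2G^2A^2/\alpha$. Conditioning and Lemma 7 finish the proof. □

### C.2 Proofs of Lower Bounds

We first treat mean estimation. In this subsection $A\in(0,1]$ is a free parameter. Call a family of distributions on $\mathbb R^d$ *hard with amplitude $A$* for a class of estimators if the following two conditions hold.

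- Every member, with mean $\mu$, satisfies $\|\mu\|_\infty\le A$, $\max_j(\mathbb E|x_j|^p)^{1/p}\le2$ and $(\mathbb E\|x\|^p)^{1/p}\le2\sqrt d$.
- Every estimator in the class has $\mathbb E\|\hat\mu-\mu\|^2\ge dA^2/12$ on some member.

**Lemma 9.** Consider estimators, private or not, that make adaptive linear queries $\langle w,x_s\rangle$, at most $Q$ in expectation and at most $k$ per record. There are hard families with amplitudes

$$\frac12\min\Big\{1,\sqrt{\frac dQ}\Big\}\qquad\text{and}\qquad\frac12\min\Big\{1,\frac{\max\{1,d/k\}}{\min\{n,Q\}}\Big\}^{v/p}.$$

*Proof.* Fix $q\in(0,1]$ and $\beta\in(0,\frac12]$. For $\chi\in\{\pm1\}^d$, let each record be *active* with probability $q$. An active record is $q^{-1/p}$ times a sample from $\mathcal N(\beta\chi,I_d)$, and an inactive record is $0$. The moment conditions hold, and $\mu=A\chi$ with $A=\beta q^{v/p}$.

Call a query *informative* if its record is active and its direction lies outside the span of the earlier queries to that record. Let $I\le nd$ be the number of informative queries. Whether a record is ever queried is determined by the estimator's coins and the other records, so it is independent of whether that record is active. Hence, for every $\chi$,

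$$\mathbb E_\chi I\le\min\big\{Q,\ q\min\{k,d\}\min\{n,Q\}\big\}.$$

Apply Gram–Schmidt to the queries of each record. The $t$-th informative query is then equivalent to one in a unit direction $o_t$ orthogonal to the earlier directions for that record. Given the past, the unobserved component of each active record's noise is still standard Gaussian. So the rescaled answer has conditional law $\mathcal N(\beta\langle o_t,\chi\rangle,1)$.

The output is determined by these answers, the coins and the activity indicators. Let $P_\chi$ be their joint law, and let $\chi^j$ be $\chi$ with coordinate $j$ flipped. The chain rule gives

$$\sum_j\mathrm{KL}(P_\chi\|P_{\chi^j})=2\beta^2\,\mathbb E_\chi\sum_{t\le I}\sum_jo_{t,j}^2=2\beta^2\,\mathbb E_\chi I.$$

This is at most $d/2$ for both of the following choices:

- $q=1$ and $\beta=\frac12\min\{1,\sqrt{d/Q}\}$;
- $\beta=\frac12$ and $q=\min\{1,\ d/(\min\{k,d\}\min\{n,Q\})\}$.

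By the Pinsker and Jensen inequalities, the average of $\mathrm{TV}(P_\chi,P_{\chi^j})$ over $\chi$ and $j$ is at most $1/2$. For uniform $\chi$, we conclude that

$$\mathbb E\|\hat\mu-\mu\|^2\ge A^2\sum_j\mathbb P(\mathrm{sign}\,\hat\mu_j\ne\chi_j)\ge\frac{dA^2}4.\qquad\square$$

**Lemma 10.** If $\delta\le\epsilon^2/d$, there is a hard family for all $(\epsilon,\delta)$-DP estimators with amplitude at least $c\min\{1,K/n\}^{v/p}$.

*Proof.* Every distribution below puts mass $1-q$ at $0$ and mass $q$ on $q^{-1/p}\{\pm1\}^d$. The first hardness condition therefore holds with $A=q^{v/p}$.

*The case $d<10^4$.* Let $q=\min\{1,1/(6\epsilon n)\}$. Since $K\le10^4/\epsilon$, we have $q\ge c\min\{1,K/n\}$. Consider the two distributions whose nonzero atom is $\pm q^{-1/p}(1,\dots,1)$. By Lemma 6, the two output laws have total variation distance at most $3\epsilon nq\le1/2$. Under one of them, $\sum_j\hat\mu_j$ fails to have the correct sign with probability at least $1/4$. On that event, $\|\hat\mu-\mu\|^2\ge dA^2$.

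*The case $d\ge10^4$.* Put

$$\Lambda=\min\Big\{\log\frac1\delta,\frac d{1152}\Big\},\qquad J=\Big\lfloor\sqrt{\frac d{1152\Lambda}}\Big\rfloor,\qquad q=\min\Big\{1,\frac{J\Lambda}{8\epsilon n}\Big\}.$$

Then $\Lambda\ge8$, $J\ge1$ and $J\Lambda\ge c\epsilon K$, so $q\ge c\min\{1,K/n\}$.

Draw $\vartheta$ uniformly from $[-1,1]^d$. Given $\vartheta$, draw independent $y_1,\dots,y_J\in\{\pm1\}^d$, each with independent entries and mean $\vartheta$. Let $\mathcal D$ put mass $q/J$ at each $q^{-1/p}y_s$ and the rest at $0$. Its mean is $A\bar y$, where $\bar y=\frac1J\sum_sy_s$.

Let $V$ be the projection of $\hat\mu/A$ onto $[-1,1]^d$, and put $Z_s=\langle V,y_s-\vartheta\rangle$. Suppose, for a contradiction, that the mean squared error is below $dA^2/12$ on every such $\mathcal D$. Then $\mathbb E\|V-\bar y\|^2\le d/12$. Since $\mathbb E\|\bar y\|^2\ge\mathbb E\|\vartheta\|^2=d/3$,

$$\mathbb E\langle V,\bar y\rangle\ge\tfrac12\big(\mathbb E\|\bar y\|^2-\mathbb E\|V-\bar y\|^2\big)\ge\frac d8.$$

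The uniform prior gives $\mathbb E[\vartheta\mid y_1,\dots,y_J]=\frac J{J+2}\bar y$. Given $y_1,\dots,y_J$, the vector $V$ is independent of $\vartheta$. Therefore

$$\sum_s\mathbb EZ_s=\frac{2J}{J+2}\,\mathbb E\langle V,\bar y\rangle\ge\frac d{12}.\tag{5}$$

Let $V^{(s)}$ be the corresponding output when the mass $q/J$ of the $s$-th atom is moved to $0$. Given $\vartheta$, it is independent of $y_s$. Hoeffding's inequality gives

$$\mathbb P\Big(\langle V^{(s)},y_s-\vartheta\rangle>\frac d{24J}\Big)\le e^{-d/(1152J^2)}\le e^{-\Lambda}.$$

Apply Lemma 6 with $t=q/J$, conditionally on $\vartheta,y_1,\dots,y_J$, and then average. As $nt\le\Lambda/(8\epsilon)$ and $\delta=\sqrt\delta\cdot\sqrt\delta\le e^{-\Lambda/2}\epsilon/\sqrt d$,

$$\sum_s\mathbb P\Big(Z_s>\frac d{24J}\Big)\le Je^{\Lambda/4}\Big(e^{-\Lambda}+\frac{\Lambda\delta}{8\epsilon}\Big)\le Je^{-3\Lambda/4}+\frac{\sqrt\Lambda\,e^{-\Lambda/4}}{8\sqrt{1152}}.$$

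The second term on the right is below $1/270$. If $\Lambda=d/1152$, then $J=1$ and the first term is at most $e^{-6}$. Otherwise $\Lambda\ge\log d$ and $J\le\sqrt d/96$, so the first term is at most $1/960$. The sum is thus below $1/100$.

Since $Z_s\le2d$, we obtain $\sum_s\mathbb EZ_s\le d/24+d/50<d/12$. This contradicts (5). □

**Proofs of Theorems 6 and 7.** Among the three families of Lemmas 9 and 10, choose the one with the largest amplitude $A$. Then $A\ge c\Phi$. By rescaling the loss, we may assume $u^{1/p}=3$, so that $G=3\sqrt d$. Take

$$\ell(w,x)=\frac\alpha2\|w\|^2-\langle w,x\rangle,\qquad\mathcal W=[-\varrho,\varrho]^d,\qquad\text{where }A\le\alpha\varrho\le1.$$

By Minkowski's inequality, the gradient $\alpha w-x$ satisfies both (C) and (N). A loss evaluation is equivalent to a linear query. The unconstrained minimizer $\mu/\alpha$ lies in $\mathcal W$, so

$$err_{\mathcal D}(w^{\rm priv})=\frac1{2\alpha}\mathbb E\|\alpha w^{\rm priv}-\mu\|^2.$$

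This is at least $dA^2/(24\alpha)$ for some member of the family. Theorem 6 follows with $\varrho=1/\alpha$. For Theorem 7, take $\varrho=\Delta/(2\sqrt d)$ and $\alpha=A/\varrho$, which gives the lower bound $\Delta\sqrt dA/48$.

Lemma 10 places no restriction on access to the records. Using its family alone gives the bounds for private algorithms with full access. □

**Proof of Corollary 1.** Apply Theorems 4 and 7 with $k=\infty$. The inequality $\sqrt{d/Q}\le(K/n)^{v/p}$ is equivalent to $Q\ge d(n/K)^{2v/p}$. For $Q=n$, it reads $n^{1-v}\ge d^{1+v}/K^{2v}$. Since $K\ge\sqrt d$, this holds whenever $n\ge d^{1/(1-v)}$.

If $\delta=0$, then $K\ge d$, so the inequality holds whenever $n\ge K$. For $n<K$ the claimed error is of order $G\Delta$, which $w_c$ attains. □

**Proof of Corollary 2.** The accuracy and evaluation bounds for Algorithm 3 use no property of $K$ other than $K\ge1$. Taking $K=1$, $k=\infty$ and $n=Q$ gives error at most $C_vG\Delta\big(Q^{-v/p}+\sqrt{d/Q}\big)$.

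Conversely, for any $n$, Lemma 9 and the reduction above give error at least $cG\Delta\min\{1,\ Q^{-v/p}+\sqrt{d/Q}\}$. Solving both bounds for $Q$ proves the claim. □
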